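# The cost of descent directions in minimization subject to bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust-region method can be combined with a line search when its trial steps are descent directions. We study how many iterations this property costs when the variables are subject to bounds. Let the gradient be $L$-Lipschitz, let the initial optimality gap be at most $\Gamma$, let $\epsilon$ be the tolerance on the projected gradient, and put $K=L\Gamma/\epsilon^2$. The dimension is unrestricted. We construct concave problems on which every feasible sequence of descent steps needs $\Omega(K/\log^3K)$ iterations, which nearly matches gradient projection. For concave quadratics, the worst-case length of the shortest such sequence is $\Theta(K^{2/3})$, that is, of order $\epsilon^{-4/3}$. If the steps also give a fixed fraction of the Cauchy decrease, then $\Omega(K)$ iterations are needed on an indefinite quadratic, so the $O(\epsilon^{-3/2})$ bound of cubic regularization cannot be attained. The lower bounds hold even for methods with complete knowledge of the problem and unlimited computation.

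*Key words:* bound constraints, descent direction, trust-region method, line search, worst-case complexity.

## 1. Introduction

This paper concerns the number of descent steps needed to solve approximately the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in X=\{x\in R^n\mid l\le x\le u\},\tag{1.1}$$

where $l<u$ and infinite bounds are allowed. We write $g=\nabla f$ and $g_k=g(x_k)$.

Trust-region methods treat the bounds in two ways. Conn, Gould and Toint [6] and Dennis and Vicente [7] keep them in the subproblem. Coleman and Li [5] absorb them into a scaling matrix $D_k$, solve

$$\text{minimize } g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to }\|D_k^{-1}s\|\le\Delta_k,\tag{1.2}$$

and shorten the step to keep it feasible. A solution of (1.2) is a descent direction even when $B_k$ is indefinite. Following Nocedal and Yuan [13], Tong and Zhou [16] used this fact to backtrack along a rejected step instead of solving a new subproblem. Their iterates satisfy

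$$x_{k+1}\in X,\qquad g_k^T(x_{k+1}-x_k)\le0.\tag{1.3}$$

We call any sequence with $x_0\in X$ and property (1.3) a *descent sequence*. Gradient projection, the Frank–Wolfe method and all methods that decrease a convex model with gradient $g_k$ also generate descent sequences.

The purpose of [16] was to save subproblems. We ask how few iterations are possible under (1.3), however the models, scalings, radii and stepsizes are chosen. Without bounds, (1.3) is no obstacle: if the initial level set is compact, two suitably chosen steps reach a stationary point (Proposition 2.2). With bounds we obtain three results, where $K=L\Gamma/\epsilon^2$ as in the abstract and $n$ may grow with $K$.

1. There are concave functions on which every descent sequence needs $\Omega(K/\log^3K)$ steps (Theorem 5.2). Gradient projection needs $O(K)$.
2. On every concave quadratic some descent sequence needs only $O(K^{2/3})$ steps, and this order is sharp (Theorems 4.1 and 5.1).
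3. There are tridiagonal quadratics on which every descent sequence with a fixed fraction of Cauchy decrease needs $\Omega(K)$ steps (Theorem 5.3).

Regularization of order $p$, with the bounds kept in the subproblem, needs $O(\epsilon^{-(p+1)/p})$ iterations; see [4] and Remark 1 in Section 5. By the second result, no method satisfying (1.3) has this dimension-free bound for $p\ge4$. By the third, none has it for $p\ge2$ if it also ensures a fixed fraction of Cauchy decrease. The bounds of order $\epsilon^{-3/2}$ for line-search methods in [17] and [1] do not conflict with this. The former uses weaker optimality conditions, and the latter contains a factor $n$.

Most earlier lower bounds have a different source. Cartis, Gould and Toint [3] restrict the formula for the step. Carmon, Duchi, Hinder and Sidford [2] and Hollender and Zampetakis [10] restrict the information available about $f$. Fearnley, Goldberg, Hollender and Savani [9] show that computing KKT points of box-constrained quadratic programs is CLS-complete, which gives conditional bounds on running time. Our examples share the chain structure of those in [2], but nothing in them is hidden from the method.

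The closest work we know is that of Jarre [11], who shows that piecewise linear descent paths for Nesterov's Chebyshev–Rosenbrock quartic need exponentially many segments in $n$. Schäffer and Yannakakis [14] prove statements of the same kind for discrete local search. Here we seek the dependence on $\epsilon$ for fixed $L$ and $\Gamma$, and the obstruction comes from the bounds.

Section 2 collects preliminary facts. Section 3 states an algorithm that converts trust-region steps into a short descent sequence, and Section 4 analyzes it. Section 5 gives the worst-case examples.

Norms without a subscript are Euclidean, and $x(i)$ is the $i$th component of $x$. The symbols $c_0$, $C_0$, $K_0$ denote positive absolute constants.

## 2. Preliminaries

We make two standing assumptions.

**AS.1** $f$ is differentiable on $R^n$, and $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$.

**AS.2** $x_0\in X$ and $f(x_0)-\inf_Xf\le\Gamma$.

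Let $P_X$ be the projection onto $X$, and let $N_X(x)$ be the normal cone at $x\in X$. Define

$$x^+=P_X(x-g(x)/L),\qquad \pi(x)=L\|x-x^+\|,\qquad \chi(x)=\operatorname{dist}(-g(x),N_X(x)).$$

Equivalently, $\chi(x)$ is the maximum of $-g(x)^Td$ over feasible directions $d$ with $\|d\|\le1$. We call $x$ an *$\epsilon$-KKT point* if $\pi(x)\le\epsilon$. The following facts are standard.

**Proposition 2.1** *For every $x\in X$,*

$$g(x)^T(x^+-x)\le-\pi(x)^2/L,\qquad \pi(x)\le\chi(x),\qquad \chi(x^+)\le2\pi(x).$$

*Proof.* We have $L(x-x^+)-g(x)\in N_X(x^+)$. Taking the inner product with $x-x^+$ gives the first inequality, which implies the second. The inclusion and AS.1 give the third. □

Thus a descent sequence that ends at an $\epsilon$-KKT point can be extended by one step to a point with $\chi\le2\epsilon$. Also $f(x)-f(x^+)\ge\pi(x)^2/(2L)$, so gradient projection reaches an $\epsilon$-KKT point in at most $2K$ steps.

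For $\sigma\in(0,1]$, we say that a sequence gives the *fraction $\sigma$ of Cauchy decrease* if, for all $k$,

$$f(x_k)-f(x_{k+1})\ge\sigma\max\Big\{-g_k^Ts-\frac L2\|s\|^2\ \Big|\ x_k+s\in X,\ \|s\|\le\|x_{k+1}-x_k\|\Big\}.\tag{2.1}$$

Gradient projection satisfies (2.1) with $\sigma=1$.

Replacing $f(x)$ by $\alpha f(\beta x)$ and $X$ by $X/\beta$, with $\alpha,\beta>0$, changes $(L,\Gamma,\epsilon)$ into $(\alpha\beta^2L,\alpha\Gamma,\alpha\beta\epsilon)$. It preserves $K$, (1.3) and (2.1). We may therefore choose $L$ and $\epsilon$ freely in each proof.

**Proposition 2.2** *Let $X=R^n$ and let $\{x\mid f(x)\le f(x_0)\}$ be compact. Then a descent sequence with at most two steps and nonincreasing function values reaches a stationary point.*

*Proof.* Suppose $g_0\ne0$. Let $x_1$ minimize $f$ on the half-space $g_0^T(x-x_0)\le0$. If $g_1\ne0$, then $x_1$ lies on its boundary and $g_1=-\lambda g_0$ with $\lambda>0$. A global minimizer $x_2$ then lies outside the half-space, so $g_1^T(x_2-x_1)<0$. □

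For a concave function, a descent step cannot change the gradient without using up part of the gap.

**Lemma 2.1** *If $f$ is concave on $R^n$, then every descent sequence satisfies*

$$\|g_N-g_0\|^2\le2L\Gamma N.$$

*Proof.* Theorem 2.1.5 of [12], applied to $-f$, states that

$$f(y)\le f(x)+g(x)^T(y-x)-\|g(y)-g(x)\|^2/(2L).$$

With (1.3) this gives $\sum_k\|g_{k+1}-g_k\|^2\le2L\Gamma$. Now use the Cauchy–Schwarz inequality. □

## 3. Conversion algorithm

In this section and the next we add one assumption.

**AS.3** $f$ is a concave quadratic.

After translating and scaling, we have $x_0=0$, $f(0)=0$, $L=1$ and $\epsilon=10$. It is convenient to maximize

$$F(x)=-f(x)=\tfrac12\|Ax\|^2-c^Tx,\qquad \|A\|\le1,\qquad F\le100K\ \text{ on }X.$$

The algorithm first takes trust-region steps in the seminorm $\|A\cdot\|$. These steps need not satisfy (1.3). It then subdivides them and backtracks from each subdivision point towards $x_0$, until $F$ has a small prescribed value. The improvement that is postponed in this way makes the next step a descent step.

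**Algorithm 3.1**

Step 0. If $\pi(x_0)\le10$, output $x_0$ and stop. Otherwise set $q_1=x_0^+$ and $i=1$.

Step 1. (Trust-region step) Set $v_i=F(q_i)$ and $m_i=\lfloor(v_i/100)^{1/3}\rfloor$. Find $q_{i+1}\in X$ with $\|A(q_{i+1}-q_i)\|^2\le v_i$ such that either

- (a) $F(q_{i+1})=v_i+m_i^2$, or
- (b) $v_i\le F(q_{i+1})<v_i+m_i^2$ and $\chi(q_{i+1})\le1$.

In case (a), increase $i$ by one and repeat Step 1. In case (b), set $M=i$.

Step 2. Divide each segment $[q_i,q_{i+1}]$ into $h=1000M$ equal parts. Call the resulting points $p_0=q_1,p_1,\dots,p_R=q_{M+1}$, where $R=Mh$. Set $U_0=v_1$, and set $U_t=v_i$ if $[p_{t-1},p_t]$ is a part of the $i$th segment.

Step 3. (Backtracking) For $0\le t\le R$, find $y_t=\theta_tp_t$ with $0<\theta_t<1$ such that

$$F(y_t)=\lambda_t:=\frac{400}{h^2}\sum_{\tau=0}^tU_\tau.$$

Step 4. Let $t^*$ be the last index with $c^Tp_{t^*}<0$. Output $x_0,y_{t^*},y_{t^*+1},\dots,y_R,p_R$.

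**Remarks**

1. The algorithm serves to prove that a short descent sequence exists. Step 1 is a nonconvex problem, and we make no claim about its cost.
2. Since $f$ is concave, every descent step satisfies the Armijo condition with stepsize one.

## 4. Complexity of Algorithm 3.1

The first lemma is the only place where the upper bound uses that $X$ is a box. It is the source of the exponent $2/3$.

**Lemma 4.1** *Let $q\in X$ and let $m\ge1$ be an integer. There is $q'\in X$ with $\|A(q'-q)\|\le10m^{3/2}$ and $F(q')\ge F(q)$ such that $\chi(q')\le1$ or $F(q')\ge F(q)+m^2$.*

*Proof.* Suppose that there is no such point. Put $z_0=q$, let $z_{t+1}$ maximize $F$ over $Z_t=\{x\in X\mid\|x-z_t\|\le m\}$, and put $\gamma_t=F(z_{t+1})-F(z_t)\ge0$. If $z_t\pm d\in Z_t$, then

$$\|Ad\|^2=F(z_t+d)+F(z_t-d)-2F(z_t)\le2\gamma_t.\tag{4.1}$$

We prove by induction that

$$\|A(z_t-q)\|\le5m^{3/2}\qquad(0\le t\le m).\tag{4.2}$$

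Let $1\le t\le m$ and assume (4.2) for $t-1$. Then $\|A(z_{t+1}-q)\|\le5m^{3/2}+2m\le10m^{3/2}$, so our supposition gives $\gamma_0+\dots+\gamma_t<m^2$.

Write $d_\tau=z_{\tau+1}-z_\tau$. Let $S$ be the set of indices $i$ such that $|d_\tau(i)|>(u(i)-l(i))/2$ for some $\tau<t$. Then

$$\sum_{i\in S}(u(i)-l(i))^2\le4\sum_{\tau<t}\|d_\tau\|^2\le4tm^2.$$

Hence the part of $z_t-q$ supported on $S$ has norm at most $2m\sqrt t$.

Now let $i\notin S$ and $\tau<t$. Denote by $e_\tau(i)$ the distance from $z_\tau(i)$ to its nearer bound. We claim that

$$|d_\tau(i)|\le e_\tau(i)+e_{\tau+1}(i).$$

This is clear if the two points have the same nearer bound, or if both bounds are infinite. Otherwise the right side equals $u(i)-l(i)-|d_\tau(i)|$, which is at least $|d_\tau(i)|$.

The part of $d_\tau$ outside $S$ can therefore be split, component by component, as $d'+d''$ with $z_\tau\pm d'\in Z_\tau$ and $z_{\tau+1}\pm d''\in Z_{\tau+1}$. By (4.1) and the Cauchy–Schwarz inequality,

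$$\|A(z_t-q)\|\le2m\sqrt t+\sum_{\tau<t}\big(\sqrt{2\gamma_\tau}+\sqrt{2\gamma_{\tau+1}}\big)\le(2+2\sqrt2)\,m\sqrt t.$$

This proves (4.2).

We finish with the argument of Ekeland's principle [8]. For $t<m$, let $y$ maximize $F(y)-\|y-z_t\|$ over $Z_t$. Then $F(y)\ge F(q)$, and $\|A(y-q)\|\le10m^{3/2}$ by (4.2). If $\|y-z_t\|<m$, the derivative of $F$ at $y$ in every feasible unit direction is at most one. Thus $\chi(y)\le1$, contrary to our supposition. So $\|y-z_t\|=m$, and $\gamma_t\ge F(y)-F(z_t)\ge m$. Summing gives $F(z_m)\ge F(q)+m^2$, which together with (4.2) is a contradiction. □

**Lemma 4.2** *Algorithm 3.1 is well defined. If it does not stop in Step 0, then $M\le700K^{1/3}$. Moreover, with $w_t=Ap_t$, for $1\le t\le R$ we have*

$$\|w_t-w_{t-1}\|\le\frac{\sqrt{U_t}}h,\qquad|F(p_t)-F(p_{t-1})|\le\frac{2U_t}h,\qquad F(p_{t-1}),F(p_t)\in\big[\tfrac78U_t,\,2U_t\big].\tag{4.3}$$

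*Proof.* Proposition 2.1 gives $c^Tq_1<-100$. Hence $v_1>100$, every $m_i\ge1$, and $t^*$ exists.

Apply Lemma 4.1 to $q_i$ and $m_i$, noting that $100m_i^3\le v_i$. If $F(q')\ge v_i+m_i^2$, a point of $[q_i,q']$ satisfies (a). Otherwise $q'$ satisfies (b).

We have $m_i\le K^{1/3}$. The values $v_i$ with $m_i=m$ are spaced $m^2$ apart in $[100m^3,100(m+1)^3)$, an interval of length at most $700m^2$. Hence $M\le700K^{1/3}$.

With $d=q_{i+1}-q_i$,

$$F(q_i+\tau d)=(1-\tau)v_i+\tau F(q_{i+1})-\tfrac12\tau(1-\tau)\|Ad\|^2.$$

Since $\|Ad\|^2\le v_i\le F(q_{i+1})\le2v_i$, this gives (4.3). Finally, $U_t$ is nondecreasing, so

$$F(0)=0<\lambda_t\le400(R+1)U_t/h^2\le\tfrac45U_t<F(p_t).$$

Thus $\theta_t$ exists, and $y_t\in X$ by convexity. □

**Lemma 4.3** *Every step of the output sequence satisfies (1.3) with strict inequality.*

*Proof.* For the first step this follows from $g_0=c$ and $c^Tp_{t^*}<0$. For the last step, note that $\theta\mapsto F(\theta p_R)$ is convex and is larger at $\theta_R$ than at $0$. Its derivative at $\theta_R$ is therefore positive.

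Let $t^*<t\le R$. Since

$$\lambda_t-\lambda_{t-1}=-g(y_{t-1})^T(y_t-y_{t-1})+\tfrac12\|A(y_t-y_{t-1})\|^2,$$

it suffices to prove

$$\tfrac12\|A(y_t-y_{t-1})\|^2<\lambda_t-\lambda_{t-1}.\tag{4.4}$$

From $c^Tp_t\ge0$ we get $\|w_t\|^2\ge2F(p_t)\ge\frac74U_t$. By (4.3), both $\|w_t\|$ and $\|w_{t-1}\|$ are at least $\sqrt{U_t}$. For $\tau\in\{t-1,t\}$ define

$$\beta_\tau=\frac{c^Tp_\tau}{\|w_\tau\|}=\frac{\|w_\tau\|}2-\frac{F(p_\tau)}{\|w_\tau\|},\qquad\rho_\tau=\theta_\tau\|w_\tau\|.$$

By (4.3), $|\beta_t-\beta_{t-1}|\le(\frac12+2+2)\sqrt{U_t}/h$. The equation $F(y_\tau)=\lambda_\tau$ reads $\frac12\rho_\tau^2-\beta_\tau\rho_\tau=\lambda_\tau$, so $\rho_\tau=\beta_\tau+\sqrt{\beta_\tau^2+2\lambda_\tau}$. With $\eta=\sqrt{\lambda_t}-\sqrt{\lambda_{t-1}}$, it follows that

$$|\rho_t-\rho_{t-1}|\le2|\beta_t-\beta_{t-1}|+\sqrt2\,\eta\le9\sqrt{U_t}/h+\sqrt2\,\eta.$$

The unit vectors along $w_t$ and $w_{t-1}$ differ by at most $2\|w_t-w_{t-1}\|/\|w_t\|$, and $\rho_t\le\|w_t\|$. Hence

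$$\|A(y_t-y_{t-1})\|\le|\rho_t-\rho_{t-1}|+2\|w_t-w_{t-1}\|\le11\sqrt{U_t}/h+\sqrt2\,\eta.$$

Since $U_t\le2U_{t-1}$, we have $\lambda_t\le3\lambda_{t-1}$, and so $\eta^2\le(\lambda_t-\lambda_{t-1})/3$. Therefore

$$\tfrac12\|A(y_t-y_{t-1})\|^2\le\frac{121U_t}{h^2}+2\eta^2\le\Big(\frac{121}{400}+\frac23\Big)(\lambda_t-\lambda_{t-1}).$$

This proves (4.4). □

We can now state the upper bound.

**Theorem 4.1** *Under AS.1–AS.3, in every dimension, there is a descent sequence from $x_0$ that reaches an $\epsilon$-KKT point in at most $C_0K^{2/3}$ steps. All its steps are strict descent directions.*

*Proof.* If the algorithm stops in Step 0, no step is needed. Otherwise the output has at most $R+2=1000M^2+2$ steps, and its last point satisfies $\pi\le\chi\le1<\epsilon$. Apply Lemmas 4.2 and 4.3. □

## 5. Worst-case examples

We give three examples. Each starts at $x_0=0$; interior starting points are treated in Remark 2 below. The first example shows that Theorem 4.1 is sharp.

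**Example 5.1** Let $T\ge1$ be an integer and let $b=54T$. The variables are $x(m,i)\in[0,1]$ for $1\le m\le T$ and $1\le i\le b$. With $y(m)=\sum_ix(m,i)$, let

$$f(x)=\sum_{m=1}^T\Big[2\sum_{i=1}^b(2i-1)x(m,i)-2y(m)^2-3y(m)\Big]+\sum_{m=1}^{T-1}y(m+1)\big(b-y(m)\big).$$

**Theorem 5.1** *For all $L,\Gamma,\epsilon$ with $K\ge K_0$, there is a problem (1.1) satisfying AS.1–AS.3 on which every descent sequence from $x_0$ needs at least $c_0K^{2/3}$ steps to reach an $\epsilon$-KKT point.*

*Proof.* The quadratic part of $f$ in Example 5.1 lies between $-3\|y\|^2$ and $-\|y\|^2$. So $f$ is concave, we may take $L=6b$, and every descent step satisfies

$$f(x_k)-f(x_{k+1})\ge\|y_{k+1}-y_k\|^2.\tag{5.1}$$

For fixed $y(m)$, the sum $\sum_i(2i-1)x(m,i)$ is smallest when the variables are filled in order, and it is then at least $y(m)^2$. Hence $f\ge-3bT+\sum_my(m+1)(b-y(m))$ on $X$, and we take $\Gamma=3bT$. At every iterate $f\le0$, so

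$$y(m)\le2b/3\quad\Longrightarrow\quad y(m+1)\le9T=b/6.\tag{5.2}$$

Suppose that $x$ is not the all-ones vector. Let $(m,i)$ be the lexicographically first index with $x(m,i)<1$. Then $y(m)\ge i-1$, and $y(m-1)=b$ if $m>1$. The corresponding partial derivative is at most $2(2i-1)-4(i-1)-3=-1$, so $\chi(x)\ge1$.

Take $\epsilon=1/3$, and let $x_N$ be an $\epsilon$-KKT point. By Proposition 2.1, $x_{N+1}:=x_N^+$ is the all-ones vector. Let $\tau_m\le N+1$ be the first $k$ with $y_k(m)>2b/3$, and put $\tau_0=1$. By (5.2) and $x_0=0$, we have $y_k(m)\le b/6$ for all $k<\tau_{m-1}$. Thus $y(m)$ rises by at least $b/2$ in $n_m=\tau_m-\tau_{m-1}+1\ge1$ steps, and $\sum_mn_m\le N+T$. From (5.1) and the Cauchy–Schwarz inequality,

$$3bT\ge\sum_{m=1}^T\frac{b^2}{4n_m}\ge\frac{b^2T^2}{4(N+T)}.$$

Hence $N\ge bT/12-T\ge3T^2$. In this example $L\Gamma/\epsilon^2=162\cdot54^2\,T^3$. Choose the largest $T$ for which this number is at most $K$, and rescale. □

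The second example is not quadratic. Its box has sides of many lengths, arranged so that every run of consecutive variables contains a side at least comparable to the length of the run. This lets the gradient travel a long way while $f$ changes little, so that Lemma 2.1 applies.

**Example 5.2** Let $J\ge4$ and $n=2^J$. For $1\le i\le n$, let $b_i$ be the largest power of two dividing $i$. We shall use the following fact:

$$\text{every closed interval in }[1,n]\text{ of length }\ell\ge1\text{ contains an integer }i\text{ with }b_i>\ell/2.\tag{5.3}$$

There are $n+1$ variables, $x(0)\in[-1,0]$ and $x(i)\in[0,b_i]$. For $j\ge0$, let $z^j$ be the vertex with $z^j(i)=b_i$ for $1\le i\le j$ and all other components zero. For $2\le j\le n$ define $a^j$ by

$$a^j(0)=j\sqrt J,\qquad a^j(i)=\max\{-100b_i,\ \min\{j-i,\ 100b_i\}\}\quad(i\ge1).$$

For $j\ge3$ put $\delta^j=a^j-a^{j-1}$. If $i\ge1$, then $\delta^j(i)=1$ when $-100b_i<j-i\le100b_i$, and $\delta^j(i)=0$ otherwise. For each of the $J+1$ values of $b_i$, at most $100$ indices have $\delta^j(i)=1$. Hence

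$$\|\delta^j\|^2\le V:=200J.$$

Define affine functions $S_j$, with $\nabla S_j=a^j$, by

$$S_2(x)=(a^2)^Tx,\qquad S_j(x)=S_{j-1}(x)+(\delta^j)^T(x-z^{j-3}).$$

Let $L=100V$ and $f=-F$, where

$$F(x)=\max_\mu\Big\{\sum_j\mu_jS_j(x)+\frac1{2L}\sum_j\mu_j\|a^j-\bar a\|^2\Big\},\qquad\bar a=\sum_j\mu_ja^j.\tag{5.4}$$

The maximum is over probability vectors $(\mu_2,\dots,\mu_n)$. This way of smoothing a maximum of affine functions is known from smooth convex interpolation [15].

The expression in braces equals $\bar a^Tx-\|\bar a\|^2/(2L)$ plus a linear function of $\mu$ that does not depend on $x$. So $F$ is the conjugate of a closed, $1/L$-strongly convex function. Consequently $F$ is convex on $R^{n+1}$, its gradient is $L$-Lipschitz, and $\nabla F(x)=\bar a$ for every maximizing $\mu$.

**Lemma 5.1** *In Example 5.2, $F(0)\ge0$, and $F\le Jn+1$ on $X$.*

*Proof.* First, $F(0)\ge S_2(0)=0$. The signs of the components of $a^j$ give, for $x\in X$,

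$$S_j(x)=S_j(z^j)-\sum_i|a^j(i)|\,|x(i)-z^j(i)|.\tag{5.5}$$

Since $a^j(j)=0$, we have $S_2(z^2)=b_1$ and

$$S_j(z^j)-S_{j-1}(z^{j-1})=(\delta^j)^T(z^{j-1}-z^{j-3})=b_{j-1}+b_{j-2}.$$

Thus $S_j(z^j)\le2\sum_{i<n}b_i=Jn$.Let $D=j'-j\ge3$. By (5.3), the middle third of $[j,j']$ contains an index $i$ with $b_i>D/6$. For this index, $|a^j(i)|$ and $|a^{j'}(i)|$ are at least $D/3$, while $z^j(i)=0$ and $z^{j'}(i)=b_i$. It follows from (5.5) that, for all pairs $j,j'$,

$$S_j(x)+S_{j'}(x)\le2Jn-\big((j-j')^2-4\big)/18.$$

Put $Q=\sum_{j,j'}\mu_j\mu_{j'}(j-j')^2$. The first term in (5.4) is at most $Jn+1/9-Q/36$. The second is at most $VQ/(4L)=Q/400$. The bound follows. □

**Lemma 5.2** *In Example 5.2, component $0$ of $\nabla F(0)$ is at most $5\sqrt J$. If $x\in X$ and $\chi(x)<1$, then $\nabla F(x)=a^n$.*

*Proof.* Fix $x$ and a maximizing $\mu$. Let $p$ and $q$ be the least and greatest indices in its support, and put $D=q-p$. By the optimality conditions for $\mu$, both $p$ and $q$ maximize

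$$W_j=S_j(x)+\|a^j-\bar a\|^2/(2L)$$

over $j$. Let $p\le j\le q+1$ and $3\le j\le n$. Then $a^j$ and $a^{j-1}$ are within $\sqrt V(D+1)$ of $\bar a$, so

$$\big|W_j-W_{j-1}-(\delta^j)^T(x-z^{j-3})\big|\le(D+1)/100.\tag{5.6}$$

Take $x=0$ and suppose $q\ge6$. The largest power of two $i\le q-3$ has $b_i=i>q/4$ and $\delta^q(i)=1$. Then (5.6) gives $W_q-W_{q-1}\le-q/4+q/100<0$, a contradiction. So $q\le5$, which proves the first assertion.

Now let $\chi(x)<1$. Then $x(i)$ is at its upper bound whenever $\bar a(i)\ge1$, and at its lower bound whenever $\bar a(i)\le-1$. In particular,

$$x(0)=0,\qquad x(i)=b_i\quad(1\le i<p),\qquad x(i)=0\quad(i>q).$$

Suppose $p<n$. Then $x\ge z^{p-2}$, and $W_{p+1}\le W_p$ gives

$$(\delta^{p+1})^T(x-z^{p-2})\le(D+1)/100.\tag{5.7}$$

All terms on the left are nonnegative, and the term $i=p-1$ is at least one. Hence $D\ge99$.

Call $i\in[p,q]$ *long* if $b_i\ge D/50$, and put $\bar\jmath=\sum_jj\mu_j$. A long index satisfies $\delta^{p+1}(i)=\delta^q(i)=1$ and $\bar a(i)=\bar\jmath-i$. There are two cases.

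Case I: $\bar\jmath\ge p+D/2$. By (5.3), some $i\in[p,p+D/4]$ has $b_i>D/8$. It is long and $\bar a(i)\ge D/4$, so $x(i)=b_i$. This contradicts (5.7).

Case II: $\bar\jmath<p+D/2$. Every long index $i\ge q-3-D/4$ has $\bar a(i)\le-1$, and so $x(i)=0$. In particular $x(q-2)$, $x(q-1)$ and $x(q)$ are all less than $D/50$. By (5.3), some $i\in[q-3-D/4,\,q-3]$ has $b_i>D/8$, and hence $x(i)=0$. The remaining components of $x-z^{q-3}$ are nonpositive. Thus (5.6) yields

$$W_q-W_{q-1}\le-\frac D8+\frac{3D}{50}+\frac{D+1}{100}<0,$$

again a contradiction.

Therefore $p=n$ and $\bar a=a^n$. □

**Theorem 5.2** *For all $L,\Gamma,\epsilon$ with $K\ge K_0$, there is a problem (1.1) with concave $f\in C^\infty$, satisfying AS.1 and AS.2, on which every descent sequence from $x_0$ needs at least $c_0K/\log^3K$ steps to reach an $\epsilon$-KKT point.*

*Proof.* Convolve the function of Example 5.2 with a smooth probability density of small support, so that its values and gradients on $X$ change by at most $1/4$. This preserves concavity and $L$. By Lemma 5.1 we may take $\Gamma=2Jn$.

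Let $\epsilon=1/3$, and suppose that $x_N$ is an $\epsilon$-KKT point of the smoothed problem. At $x_{N+1}:=x_N^+$, the original function has $\chi\le2/3+1/4<1$. By Lemma 5.2, the smoothed gradients satisfy

$$\|g_{N+1}-g_0\|\ge(n-5)\sqrt J-\tfrac12\ge(n-6)\sqrt J.$$

Lemma 2.1 now gives

$$N+1\ge\frac{J(n-6)^2}{2L\Gamma}=\frac{(n-6)^2}{8\cdot10^4\,Jn}.$$

The right side has order $2^J/J$, whereas $L\Gamma/\epsilon^2=36\cdot10^4J^22^J$. Choose the largest $J$ for which the latter number is at most $K$, and rescale. □

Algorithm 3.1 is fast because it postpones available decrease. The last example shows that, if (2.1) forbids this, even a quadratic can force a number of steps proportional to $K$.

**Example 5.3** Let $\sigma\in(0,1]$, $\gamma=\sigma/30000$, $X=[0,1]^n$, and

$$f(x)=E(x)-\gamma\|x\|_1,\qquad E(x)=\sum_{i=1}^{n-1}x(i+1)\big(1-x(i)\big),$$

where $\|x\|_1$ is extended linearly outside $X$. We may take $L=2$ and $\Gamma=\gamma n$. We measure progress by

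$$\Phi(x)=\sum_i\max\{0,\min\{3x(i)-1,1\}\}.$$

**Lemma 5.3** *Let $x\in X$ and $E=E(x)\le1/100$. Then at most one component of $x$ lies in $[1/3,2/3]$, and $|\Phi(x)-\|x\|_1|\le1$. If also $E\ge1/400$, there is $s$ with $x+s\in X$, $\|s\|^2\le1.44E$ and $g(x)^Ts\le-E/2$.*

*Proof.* Put $x(0)=1$ and $x(n+1)=0$. Let $j$ be the first index with $x(j)\le1/2$. By induction, $x(i)\le2x(i)(1-x(i-1))\le2E$ for $i>j$. For $i<j-1$ we have $1-x(i)\le2x(i+1)(1-x(i))$. Hence

$$\sum_{i<j-1}(1-x(i))+\sum_{i>j}x(i)\le2E,\qquad\min\{1-x(j-1),\,x(j)\}\le\sqrt E.$$

Round all components to $0$ or $1$, except the one of $x(j-1),x(j)$ that is farther from an integer. This gives a point $x+s\in X$ with $E(x+s)=0$ and

$$\|s\|_1\le\sqrt E+2E\le1.2\sqrt E\le0.12.$$

The first two assertions follow. Expanding $E(x+s)=0$ gives

$$\nabla E(x)^Ts=-E+\sum_is(i)s(i+1)\le-E+\tfrac14\|s\|_1^2\le-0.64E.$$

So $g(x)^Ts\le-0.64E+0.12\gamma$, which is at most $-E/2$ when $E\ge1/400$. □

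**Theorem 5.3** *For all $\sigma\in(0,1]$ and all $L,\Gamma,\epsilon$ with $\sigma K\ge K_0$, there is a problem (1.1) with a tridiagonal quadratic objective, satisfying AS.1 and AS.2, on which every descent sequence from $x_0$ that satisfies (2.1) needs at least $c_0\sigma K$ steps to reach an $\epsilon$-KKT point.*

*Proof.* In Example 5.3 put $\Psi=f+\gamma\Phi$. By Lemma 5.3, $|\Psi-E|\le\gamma$ wherever $E\le1/100$. We prove by induction that

$$E(x_k)<1/100,\qquad\Psi(x_k)\le1/200.\tag{5.8}$$

This holds for $k=0$. Assume it for $k$, and let $d=x_{k+1}-x_k$. For $0\le t\le1$, (1.3) and (2.1) give

$$f(x_k+td)-f(x_k)=t(1-t)g_k^Td+t^2\big(f(x_{k+1})-f(x_k)\big)\le0.$$

Consider an initial part of this segment on which $E\le1/100$. By Lemma 5.3, $\Phi$ changes there by at most $3\|d\|_\infty\le3$. So $E\le1/200+4\gamma<1/100$ on that part. By continuity, $E<1/100$ on the whole segment, and

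$$\Phi(x_{k+1})-\Phi(x_k)\le3\|d\|_\infty\le3.\tag{5.9}$$

If $\Psi(x_k)\le1/200-3\gamma$, then (5.8) follows for $k+1$. Otherwise $E(x_k)\ge1/400$. Take $s$ from Lemma 5.3, and use $\alpha s$ in (2.1) with $\alpha=\|d\|_\infty/6$. We obtain

$$f(x_k)-f(x_{k+1})\ge\sigma\alpha E(x_k)\big(\tfrac12-0.24\big)\ge\frac{\sigma\|d\|_\infty}{9600}\ge3\gamma\|d\|_\infty.$$

By (5.9), $\Psi$ does not increase. This proves (5.8), and so (5.9) holds at every step.

If $i$ is the first index with $x(i)<1$, then component $i$ of $g(x)$ is at most $-\gamma$. Hence only the all-ones vector has $\chi<\gamma$. Take $\epsilon=\gamma/3$. If $\pi(x_N)\le\epsilon$, then $x_N^+$ is that vector and $\|x_N-x_N^+\|\le\gamma/6$. Thus $\Phi(x_N)=n$, and (5.9) gives $N\ge n/3$. Here $L\Gamma/\epsilon^2=18n/\gamma$. Take $n=\lfloor\gamma K/18\rfloor$ and rescale. □

Table 5.1 collects the worst-case orders for the shortest admissible sequence, with $\sigma$ fixed and the dimension unrestricted.

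Table 5.1.

| objective | conditions on the steps | lower bound | upper bound |
|---|---|---|---|
| concave quadratic | (1.3) | $K^{2/3}$ | $K^{2/3}$ |
| Lipschitz gradient | (1.3) | $K/\log^3K$ | $K$ |
| quadratic | (1.3) and (2.1) | $K$ | $K$ |

**Remarks**

1. The lower bounds are caused by (1.3). For a quadratic $f$ and $p\ge2$, let $x_{k+1}$ minimize $f(y)+\|y-x_k\|^{p+1}/(p+1)$ over $X$, and put $d=x_{k+1}-x_k$. Then (2.1) holds with $\sigma=1$, the decrease is at least $\|d\|^{p+1}/(p+1)$, and $\chi(x_{k+1})\le\|d\|^p$. So $O(\epsilon^{-(p+1)/p})$ such steps suffice.

2. The lower bounds also apply to methods that need a strictly interior starting point, such as that of [16]. In Theorems 5.1 and 5.2, start from an interior point near $0^+$. It is reached from $0$ by one descent step, so the bounds fall by at most one. In Theorem 5.3, the proof is unchanged for an interior starting point sufficiently near $(1/4,0,\dots,0)$.

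3. Two gaps remain. We do not know whether the logarithms in Theorem 5.2 are necessary. For indefinite quadratics without (2.1), our results place the worst case only between $K^{2/3}$ and $K$. All the statements concern the projected gradient, not the scaled gradient $\|D_kg_k\|$ used in [5] and [16].
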